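\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\hull}{hull}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Heat flow and minimal width]{P\'al's inequality for the heat trace and for exit times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
P\'al's theorem says that the equilateral triangle has the least area among planar convex sets of given minimal width. We prove that it also has the least Dirichlet heat trace, at every time. P\'al's theorem and Bogosel's recent bound for the first eigenvalue are the two limiting cases. We also prove that the triangle minimizes, at every time, the heat content and the largest survival probability of Brownian motion and of every isotropic stable process. The inequalities come with a linear stability term, uniform in time.
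\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a planar convex body, and let $\lambda_1(K)<\lambda_2(K)\le\dots$ be the eigenvalues of the Dirichlet Laplacian in its interior. The \emph{heat trace} of $K$ is
\[
Z_K(t)=\sum_{k\ge1}e^{-t\lambda_k(K)},\qquad t>0.
\]
This function determines the whole spectrum. Its two ends record the area and the first eigenvalue:
\begin{equation}\label{eq:ends}
\lim_{t\to0}4\pi t\,Z_K(t)=|K|,\qquad \lim_{t\to\infty}t^{-1}\log Z_K(t)=-\lambda_1(K).
\end{equation}
Luttinger~\cite{Lut73} proved that, for given area, the disk maximizes $Z_K(t)$ for every $t$. The isoperimetric and Faber--Krahn inequalities are thus the two ends of one family of inequalities. We prove a counterpart of this fact in the reverse direction.

Since $Z_K(t)$ increases with $K$, a lower bound requires a constraint that keeps $K$ thick. The classical choice is the \emph{minimal width} $w(K)$, the width of the narrowest strip containing $K$. P\'al~\cite{Pal21} showed that $|K|\ge|T_e|$, where $T_e$ is an equilateral triangle with $w(T_e)=w(K)$; quantitative versions are given in~\cite{LZ25}. Ftouhi, Lucardesi and Saracco~\cite{FLS25} proved that $T_e$ has the largest Cheeger constant, as conjectured in~\cite{HL24}. Bogosel~\cite{Bog25} gave another proof and showed that $T_e$ has the least torsional rigidity. More recently~\cite{Bog26}, he proved that $\lambda_1(K)\le\lambda_1(T_e)$.

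Each of these results concerns a geometric quantity or a single positive solution of an elliptic problem. The methods do not reach the higher eigenfunctions, which change sign. In Theorem~\ref{thm:trace} we show that
\begin{equation}\label{eq:intro}
Z_K(t)\ge Z_{T_e}(t)\qquad\text{for all }t>0,
\end{equation}
and that equality at a single time forces $K$ to be an equilateral triangle. By~\eqref{eq:ends}, this contains the inequalities for the area and for $\lambda_1$.

Our starting point is~\cite[Cor.~4.5]{FLS25}, which compares the areas of the inner parallel sets of $K$ and $T_e$. It says that a disk has more room to translate inside $K$ than inside $T_e$. This is false for other shapes: a segment slightly longer than $w(K)$ fits in $T_e$, but not in the disk of the same width. Through Kac's formula~\eqref{eq:kac}, inequality~\eqref{eq:intro} says that it becomes true again, on average, for a Brownian loop.

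Our second result, Theorem~\ref{thm:exit}, compares solutions of the heat equation and of its fractional versions. It shows that a stable process started at an incenter of $K$ survives stochastically longer than one started anywhere in $T_e$. It also solves P\'al's problem for the heat content, the fractional first eigenvalue and the fractional torsional rigidity.

Section~\ref{sec:notation} collects notation and known facts. Section~\ref{sec:main} contains the statements, with comments on the method, and Section~\ref{sec:proofs} contains the proofs.

\section{Notations and definitions}\label{sec:notation}

We write $\K^2$ for the family of compact convex subsets of $\R^2$ with non-empty interior, $B_1$ for the closed unit disk, and $e_\theta=(\cos\theta,\sin\theta)$. The letter $T$ stands for an equilateral triangle of height $1$ centered at the origin. The perimeter and the inradius of $K$ are $P(K)$ and $r(K)$, and an \emph{incenter} is the center of a largest disk in $K$. We measure the distance of $K$ from equilateral triangles by the scale invariant quantity
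\[
\eps(K)=\frac{r(K)}{w(K)}-\frac13 .
\]
For $M,L\in\K^2$, we denote by $V(M,L)$ their mixed area, and we set
\[
M\ominus L=\{\,x\in\R^2: x+L\subset M\,\}.
\]

The next lemma is classical; see~\cite[Prop.~3.3]{LZ25} or~\cite[Lem.~2.1]{Bog26}.

\begin{lemma}\label{lem:caps}
Let $K\in\K^2$ have minimal width $1$, inradius $r$, and an incenter at the origin. Then $\frac13\le r\le\frac12$, and $r=\frac13$ if and only if $K$ is an equilateral triangle. If $r<\frac12$, set $\beta=\arccos\frac{r}{1-r}$. Then there are numbers
\[
\beta\le a\le b\le c,\qquad a+b+c=\pi,
\]
such that, up to an orthogonal map, $K$ contains the \emph{three-cap body}
\[
C=\hull\big(rB_1\cup\{(1-r)e_\theta:\theta\in\Theta\}\big),\qquad \Theta=\{0,\,2a,\,2a+2c\}.
\]
\end{lemma}

Let $d(\theta)$ be the distance from $\theta$ to $\Theta$ in $\R/2\pi\mathbb Z$. In polar coordinates,
\[
C=\{\,\rho e_\theta:0\le\rho\le p(d(\theta))\,\},\qquad p(\ell)=\frac{r}{\cos((\beta-\ell)_+)}.
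\]
We write $C_0$ and $d_0$ for $C$ and $d$ when $a=b=c=\pi/3$, with the same $r$.

For $\alpha\in(0,2]$, let $X$ be the isotropic stable process with generator $-(-\Delta)^{\alpha/2}$. For $\alpha=2$ it is Brownian motion. For $\alpha<2$ it is Brownian motion run with an independent, strictly increasing clock. The \emph{survival probability}
\[
u_K(x,t)=\PP_x(X_s\in K\text{ for all }s\le t)
\]
solves $\partial_tu+(-\Delta)^{\alpha/2}u=0$ in the interior of $K$, with initial datum $1$, and vanishes outside $K$. Its integral in $x$ is the \emph{heat content}. For a bounded Borel set $\Omega$, let
\[
u^n_\Omega(x,t)=\PP_x\big(X_{jt/2^n}\in\Omega\text{ for }j=1,\dots,2^n\big).
\]
This function is continuous and integrable in $x$. By right continuity of the paths, $u^n_K\searrow u_K$ for $K\in\K^2$.

We call $\Phi:[0,1]\to\R$ \emph{admissible} if it is continuous, convex, nondecreasing, and $\Phi(0)=0$. We write $\Omega\preceq\Omega'$ if, for all $\alpha$, $t$, $n$ and all admissible $\Phi$,
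\[
\int_{\R^2}\Phi(u^n_\Omega(x,t))\,dx\le\int_{\R^2}\Phi(u^n_{\Omega'}(x,t))\,dx
\qquad\text{and}\qquad u^n_\Omega(0,t)\le u^n_{\Omega'}(0,t).
\]
This relation is transitive and is implied by inclusion. It is not affected by null sets, nor by rotating either set about the origin. If $\Omega^*$ is the centered disk with the same area as $\Omega$, the Brascamp--Lieb--Luttinger inequality~\cite{BLL74} gives $\int_Eu^n_\Omega\le\int_{E^*}u^n_{\Omega^*}$ for all sets $E$ of finite measure. Hence
\begin{equation}\label{eq:BLL}
\Omega\preceq\Omega^*.
\end{equation}

Finally, let $\Sigma$ be a closed half-plane and $\sigma$ the reflection in its boundary. The \emph{polarization} of $\Omega$ is
\[
\Omega^\Sigma=(\Omega\cap\Sigma)\cup\sigma(\Omega\setminus\Sigma)\cup(\Omega\cap\sigma\Omega).
\]

\section{Statement of main results}\label{sec:main}

In this section $T_e$ is an equilateral triangle with $w(T_e)=w(K)$. By Lemma~\ref{lem:caps}, $\eps(K)>0$ unless $K$ is congruent to $T_e$.

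\begin{theorem}[Heat trace]\label{thm:trace}
For every $K\in\K^2$ and every $t>0$,
\[
Z_K(t)\ge\Big(1+\frac{\eps(K)}{30}\Big)Z_{T_e}(t).
\]
In particular, for each $t>0$, equilateral triangles are the only minimizers of the heat trace among planar convex bodies of given minimal width.
\end{theorem}

\begin{remark}
Integrating in $t$, we get $\sum_kF(\lambda_k(K))\ge\sum_kF(\lambda_k(T_e))$ whenever $F$ is the Laplace transform of a positive measure on $(0,\infty)$. For instance, $T_e$ uniquely minimizes the spectral zeta function $\sum_k\lambda_k^{-s}$ for every $s>1$.
\end{remark}

\begin{remark}
The exponent of $\eps(K)$ is sharp. The $\eta$-neighborhood $K_\eta$ of $T$ has $\eps(K_\eta)=\eta/(3+6\eta)$ and lies in $(1+3\eta)T$. For fixed $t$, the ratio of the two traces is therefore $1+O(\eta)$.
\end{remark}

\begin{theorem}[Survival probabilities]\label{thm:exit}
Let $K\in\K^2$, let $o$ be an incenter of $K$, and let $\kappa=1+\eps(K)/60$. For every $\alpha\in(0,2]$, every $t>0$, and every admissible $\Phi$,
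\begin{align*}
\int_K\Phi(u_K(x,t))\,dx&\ge\kappa^2\int_{T_e}\Phi\big(u_{T_e}(x,\kappa^{-\alpha}t)\big)\,dx,\\
u_K(o,t)&\ge\max_{x\in T_e}u_{T_e}(x,\kappa^{-\alpha}t).
\end{align*}
\end{theorem}

Since $u_{T_e}$ is nonincreasing in time, both inequalities also hold with $\kappa=1$. Let $\tau_K$ be the exit time of $X$ from $K$. The first eigenvalue is the exponential decay rate of the heat content, and $\E_x\tau_K^q=\int_0^\infty qt^{q-1}u_K(x,t)\,dt$. Thus Theorem~\ref{thm:exit} has the following immediate consequence.

\begin{corollary}
Let $\alpha\in(0,2]$. Among planar convex bodies of given minimal width, equilateral triangles are the only
\begin{enumerate}[label=\textup{(\roman*)}]
\item minimizers of the heat content, at any given time $t>0$;
\item maximizers of the first Dirichlet eigenvalue of $(-\Delta)^{\alpha/2}$;
\item minimizers of $\int_K\E_x\tau_K^q\,dx$ and of $\sup_x\E_x\tau_K^q$, for any given $q>0$.
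\end{enumerate}
\end{corollary}

For $\alpha=2$, item (ii) is the result of~\cite{Bog26}. The integral in (iii) with $\alpha=2$ and $q=1$ is the torsional rigidity, treated in~\cite{Bog25}.

The proof of Theorem~\ref{thm:exit} passes from $K$ to $C$, then to $C_0$, then to a hexagon, and finally to the triangle. This sequence of sets is the one used in~\cite{Bog26} for elliptic problems, where the steps are made by reflections and shape derivatives. We make the last step by six explicit polarizations. We compare $C$ with $C_0$ by a system of parabolic maximum principles, in the spirit of Dubinin's dissymmetrization~\cite{Dub84} and of Baernstein's work on three slits~\cite{Bae87}.

This comparison does not apply to the trace. For Theorem~\ref{thm:trace}, we apply an inequality of Bonnesen type to a polygon circumscribed about a Brownian loop. This turns the three-term expansion of the trace into a lower bound for all times, which is an identity for $T$. The bound gives the theorem for $t\le\frac{3}{40}w(K)^2$. For later times, a quantitative gain in $\lambda_1$ outweighs all the other eigenvalues.

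\begin{remark}
We do not prove that $\lambda_k(K)\le\lambda_k(T_e)$ for each single $k$, nor the analogue of Theorem~\ref{thm:trace} for $\alpha<2$.
\end{remark}

\section{Proofs of statements}\label{sec:proofs}

By scaling, we assume $w(K)=1$. We put an incenter at the origin, and write $r=r(K)$ and $\eps=r-\frac13$. Both theorems are about comparing $K$ with a dilate of $T$. When $r>0.43$, the incircle alone will suffice. When $r\le0.43$, the relevant factor is
\begin{equation}\label{eq:kappa}
\kappa_r=\frac{6r(1-r)}{1+r}=1+\frac{3(1-2r)}{1+r}\,\eps .
\end{equation}

\subsection{Folding the triangle}

The following property of polarization is well known; see~\cite{BS00,BS01}.

\begin{lemma}\label{lem:pol}
If $0\in\Sigma$, then $\Omega\preceq\Omega^\Sigma$. If $\Omega^\Sigma=\Omega$, then $u^n_\Omega(\sigma x,t)\le u^n_\Omega(x,t)$ for all $x\in\Sigma$.
\end{lemma}

\begin{proof}
Consider pairs $(u,v)$ of bounded nonnegative functions such that, on $\Sigma$,
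\[
u\le v,\qquad u\circ\sigma\le v,\qquad u+u\circ\sigma\le v+v\circ\sigma .
\]
These inequalities survive if $u$ and $v$ are multiplied by the indicators of $\Omega$ and $\Omega^\Sigma$, respectively. They also survive convolution with the transition density $k$ of $X$, since $k(x-y)\ge k(x-\sigma y)$ for $x,y\in\Sigma$. Starting from $(1,1)$, we obtain them for $(u^n_\Omega,u^n_{\Omega^\Sigma})$. They imply $\Phi(u)+\Phi(u\circ\sigma)\le\Phi(v)+\Phi(v\circ\sigma)$, and both claims follow.
\end{proof}

\begin{proposition}\label{prop:fold}
If $\frac13<r\le0.43$, then $\kappa_rT\preceq C_0$.
\end{proposition}

\begin{proof}
Let $H$ be the open hexagon with vertices $re_{2j\pi/3}$ and $(1-r)e_{(2j+1)\pi/3}$, for $j=0,1,2$. Up to a rotation, $H\subset C_0$. Its outer normals are $e_{2j\pi/3\pm\delta}$, where
\[
\tan\delta=\frac{3r-1}{\sqrt3\,(1-r)}<0.3 .
\]
Set $\xi=\tan(\delta/2)$ and $\hat\kappa=3r/(1+\sqrt3\,\xi)$. Since $\xi\le\frac12\tan\delta$, we have $\xi<0.15$ and $1<\kappa_r\le\hat\kappa<1.3$. Define
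\[
\Pi_j=\{x\cdot e_{2j\pi/3}<\hat\kappa/3\},\qquad W_j=\{x\cdot e_{2j\pi/3\pm\delta}<r\cos\delta\text{ for both signs}\}.
\]
Then $H=W_0\cap W_1\cap W_2$, and $\hat T=\Pi_0\cap\Pi_1\cap\Pi_2$ is an open equilateral triangle of height $\hat\kappa$. We claim that
\begin{equation}\label{eq:oneside}
G:=\Pi_0\cap Q_1\cap Q_2\ \preceq\ G':=W_0\cap Q_1\cap Q_2
\quad\text{whenever }Q_j\in\{\Pi_j,W_j\}.
\end{equation}
Applying this to the three sides in turn gives $\hat T\preceq H$, and hence the proposition. Note that $G\subset\hat T\cup H$. Indeed, in the sector $|\theta-2j\pi/3|\le\pi/3$, the sets $\Pi_j$ and $W_j$ agree with $\hat T$ and $H$, respectively.

Let $\sigma$ be the reflection exchanging the vertex $A=(\hat\kappa/3,\hat\kappa/\sqrt3)$ of $\hat T$ with the vertex $D=(r,0)$ of $H$. Let $\Sigma$ be the corresponding half-plane containing $D$; it contains the origin. By the choice of $\hat\kappa$, the vector $A-D$ is a positive multiple of $\nu=(-\xi,1)$. Thus the linear part of $\sigma$ sends $e_\theta$ to $e_{\delta-\theta}$. Setting $P_\pm=\{(x-D)\cdot e_{\pm\delta}<0\}$, we have $W_0=P_+\cap P_-$ and
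\begin{equation}\label{eq:halfplanes}
\sigma\Pi_0=P_+,\qquad \Pi_0\cap\Sigma\subset P_+ .
\end{equation}
The inclusion holds because $\sigma$ does not increase the first coordinate of points of $\Sigma$.

\smallskip
\noindent\emph{Step 1: $\sigma(G\setminus\Sigma)\subset G'\cap\{x_2>0\}$.}
Let $x\in G\setminus\Sigma$ and $y=\sigma x$, so that $x-y$ is a positive multiple of $\nu$.

The half-plane $\{z:(z-A)\cdot e_{\pi/2+\delta}<0\}$ contains $\hat T$. It also contains $H$: three vertices of $H$ lie in $\hat T$, and the others have norm $r<\frac23\cos(\frac\pi6+\delta)<A\cdot e_{\pi/2+\delta}$. Its image under $\sigma$ is the upper half-plane, so $y_2>0$. As $y\in P_+$ by~\eqref{eq:halfplanes}, it follows that $y\in W_0$ and $y_1<r$.

The outer normals of $Q_1$ make acute angles with $\nu$. Since $x\in Q_1$, also $y\in Q_1$.

Next, we check that $x_1>-(1-r)$. Otherwise $x\notin H$, so $x\in\hat T$ and $\sqrt3\,x_2\le x_1+2\hat\kappa/3$. Using $\hat\kappa/6+\sqrt3\,\xi<0.48<1-r$, we would get
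\[
x\cdot\nu\le\frac{2\hat\kappa}{3\sqrt3}-(1-r)\Big(\frac1{\sqrt3}-\xi\Big)<\frac{\hat\kappa}{2\sqrt3}-\xi r\le\frac{A+D}2\cdot\nu,
\]
against $x\notin\Sigma$. Since $y_1\ge x_1$, the point $y$ lies vertically above the segment from $(r-1,0)$ to $D$. This segment lies in $\overline{Q_2}$, and the outer normals of $Q_2$ have negative second coordinate. Hence $y\in Q_2$.

\smallskip
\noindent\emph{Step 2: two polarizations.}
By Step~1 and~\eqref{eq:halfplanes},
\[
G^\Sigma\subset F:=(G\cap P_+)\cup N,\qquad N=(G'\cap\{x_2>0\})\setminus\Pi_0 .
\]
Let $\Sigma'$ be the mirror image of $\Sigma$ in the horizontal axis, and $\sigma'$ its reflection. It contains the first quadrant, and hence $N$. By symmetry,
\[
\sigma'\Pi_0=P_-,\qquad\Pi_0\cap\Sigma'\subset P_-,\qquad\sigma'(G\setminus\Sigma')\subset G'\cap\{x_2<0\}.
\]
Therefore $F\cap\Sigma'$ and $\sigma'(F\setminus\Sigma')$ lie in $G'$. Any other point $x$ of $F^{\Sigma'}$ satisfies $x\in(G\cap P_+)\setminus\Sigma'$ and $\sigma'x\in F$. As $\sigma'x$ lies below the horizontal axis, it is not in $N$. So $\sigma'x\in\Pi_0$, that is, $x\in P_-$, and again $x\in G'$. By Lemma~\ref{lem:pol}, $G\preceq G^\Sigma\subset F\preceq F^{\Sigma'}\subset G'$, which proves~\eqref{eq:oneside}.
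\end{proof}

\subsection{Moving the caps}

\begin{proposition}\label{prop:caps}
For every three-cap body $C$ as in Lemma~\ref{lem:caps}, we have $C_0\preceq C$.
\end{proposition}

\begin{proof}
We abbreviate $v(\rho e_\theta)$ to $v(\theta)$. For $m\in[0,2\pi]$, let $E(m)$ be the sublevel set $\{d\le\ell\}$ of length $m$. Given functions $u,v$ on $\R^2$, set
\[
U(\rho,m)=\int_{\{d_0\le m/6\}}u(\theta)\,d\theta,\qquad J(\rho,m)=\int_{E(m)}v(\theta)\,d\theta .
\]
We call a pair $(u,v)$ of nonnegative functions \emph{ordered} if, for every $\rho\ge0$,
\begin{enumerate}[label=(\roman*)]
\item $u(\theta)$ is a nonincreasing function of $d_0(\theta)$;
\item $v(z-s)\ge v(z+s)$ for $s\in[0,\pi]$ and $z\in\{a,\,a+c,\,2a+c\}$;
\item $v(z-a)\ge v(z+a)$ for $z\in[a,2a+c]$;
\item $v(s)+v(2a-s)\ge v(-s)+v(2a+s)$ for $s\in[0,a+b]$;
\item $J(\rho,m)\ge U(\rho,m)$ for $m\in[0,2\pi]$.
\end{enumerate}
The pair $(1,1)$ is ordered. Our goal is (v), and the other conditions serve to propagate it.

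\smallskip
\noindent\emph{Step 1: cutoffs.}
For $0<\eta<r$, let $g(\rho e_\theta)=\min\{1,(p(d(\theta))-\rho)_+/\eta\}$, and define $g_0$ in the same way with $d_0$. These functions are continuous and have compact support. We show that $(g_0u,gv)$ is ordered if $(u,v)$ is.

Condition (i) is clear. Since $g$ is nonincreasing in $d$, conditions (ii)--(iv) are preserved if, in each of them, every angle on the left is at least as close to $\Theta$ as every angle on the right.

In (ii), the reflection about $z$ exchanges two points of $\Theta$. The third point is $z-s_0$, with $s_0=a+2b$, $c-a$, or $2a+c$, respectively. In each case $s_0\in[0,\pi]$, so $d(z-s)\le d(z+s)$. In (iii), for $x=z-a\in[0,a+c]$,
\[
d(x)\le\min\{x,|x-2a|\}\le\min\{x,2c-x\}=d(x+2a).
\]
In (iv), both $d(s)$ and $d(2a-s)$ are at most
\[
\min\{s,|2a-s|\}\le\min\{s,2b-s\}=d(-s)\le\min\{s,2c-s\}=d(2a+s).
\]

For (v), recall that $E(m)=\{d\le m/6\}$ for $m\le6\beta$, and that $p$ is constant on $[\beta,\infty)$. Thus $g$ and $g_0$ are given by the same nonnegative nonincreasing function $\gamma$ of $m$. The new value of $J-U$ is $\int_0^m\gamma\,d(J-U)$, which is nonnegative by integration by parts.

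\smallskip
\noindent\emph{Step 2: the heat flow preserves \textup{(i)--(iv)}.}
Let $u,v$ solve the heat equation in $\R^2$, starting from an ordered pair of continuous functions with compact support. Rotations and reflections of solutions are solutions. So, in each of (ii)--(iv), the difference of the two sides solves the heat equation in a sector, with angular variable $s$ or $z$, and vanishes at infinity. By the maximum principle, it is enough to check its sign on the two boundary rays.

In (ii), it vanishes for $s=0$ and $s=\pi$. In (iii), it is nonnegative for $z=a$ and $z=2a+c$, by (ii). In (iv), it vanishes for $s=0$, and for $s=a+b$ it equals
\[
[v(a+b)-v(3a+b)]+[v(a-b)-v(-a-b)].
\]
The first bracket is nonnegative by (iii) with $z=2a+b$. The second is nonnegative by (ii) with $(z,s)=(a+c,b+c)$.

As for (i), the symmetries of $u$ are preserved. Monotonicity follows by the same argument, applied for fixed $s\in[0,\pi/3]$ to $u(z-s)-u(z+s)$ in the sector $0\le z\le\pi/3$. This difference vanishes on both boundary rays.

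\smallskip
\noindent\emph{Step 3: the heat flow preserves \textup{(v)}.}
The set $E(m)=\{d\le\ell\}$ has $k=6$, $4$, or $2$ endpoints, according as $\ell$ lies in $(0,a)$, $(a,b)$, or $(b,c)$. In each range $dm/d\ell=k$. Hence, for $t>0$, the derivative $J_m$ is the mean of $v$ over the endpoints, and $k^2J_{mm}=\int_{E(m)}v_{\theta\theta}\,d\theta$.

We claim that $J_m$ can only jump downwards. At $\ell=a$, two endpoints merge at the angle $a$. The values of $v$ at the other four satisfy
\[
v(-a)+v(3a)\le2v(a),\qquad v(a+2c)\le v(a),\qquad v(3a+2c)\le v(a).
\]
These follow from (iv) with $s=a$, and from (ii) with $(z,s)=(a+c,c)$ and $(2a+c,a+c)$. At $\ell=b$, two endpoints merge at $-b$. For the last two we have
\[
v(2a+2c-b)\le v(2a+b)\le v(-b),
\]
by (ii) with $(z,s)=(2a+c,c-b)$ and $(a,a+b)$. If $a=b$, the two comparisons apply in succession. The claim follows.

Let $\Psi=J-U$. We have $U_{mm}\le0$ by (i). Taking right derivatives in $m$, we get
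\begin{equation}\label{eq:super}
\Psi_t-\Psi_{\rho\rho}-\frac{\Psi_\rho}{\rho}=\frac{k^2J_{mm}-36\,U_{mm}}{\rho^2}\ge\frac{k^2}{\rho^2}\Psi_{mm}.
\end{equation}
Clearly $\Psi\ge0$ for $t=0$ and for $m=0$. The same holds for $m=2\pi$, since circular means commute with the heat flow. It then holds for $\rho=0$, where $\Psi$ is linear in $m$.

Suppose that $\Psi$ is negative somewhere at a time $t_1$. For small $\eta'>0$, the function $\Psi+\eta't$ attains a negative minimum over $\{t\le t_1\}$, at a point with $\rho>0$, $t>0$ and $0<m<2\pi$. There $\Psi_t<0$, $\Psi_\rho=0$ and $\Psi_{\rho\rho}\ge0$. Since $\Psi_m$ cannot jump upwards, both one-sided derivatives in $m$ vanish, and so $\Psi_{mm}\ge0$. This contradicts~\eqref{eq:super}.

\smallskip
\noindent\emph{Step 4: conclusion.}
Alternate cutoffs and heat flows, and let $\eta\to0$. For all $t_1,\dots,t_j>0$, the function $e^{t_1\Delta}1_Ce^{t_2\Delta}1_C\cdots e^{t_j\Delta}1_C$ is then the second member of an ordered pair, whose first member is its analogue for $C_0$. Conditions (i)--(v) are linear, so we may average over the clock of $X$. Thus $(u^n_{C_0},u^n_C)$ is ordered.

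On each centered circle, (i) and (v) show that $u^n_{C_0}$ is weakly majorized by $u^n_C$. The Hardy--Littlewood--P\'olya theorem gives the inequality for $\Phi$ on each circle, and hence in the plane. Finally, (v) with $\rho=0$ gives the inequality at the origin.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exit}}

If $r=\frac13$, then $K=T$. If $\frac13<r\le0.43$, Propositions~\ref{prop:fold} and~\ref{prop:caps} give
\begin{equation}\label{eq:chain}
\kappa_rT\preceq C_0\preceq C\subset K,
\end{equation}
and $\kappa\le\kappa_r$ by~\eqref{eq:kappa}. If $r>0.43$, then
\begin{equation}\label{eq:fat}
|\kappa T|\le\Big(1+\frac1{360}\Big)^2\frac1{\sqrt3}<0.5806<\pi r^2,
\end{equation}
and we use~\eqref{eq:BLL}. In all cases, $\kappa T\preceq K$.

By the second part of Lemma~\ref{lem:pol}, $u^n_{\kappa T}(x,t)$ does not decrease when $x$ is projected onto a symmetry axis of $T$. Alternating projections onto two axes converge to the origin, so $u^n_{\kappa T}(\,\cdot\,,t)$ is largest there. To conclude, let $n\to\infty$ and use the scaling $u_{\kappa T}(\kappa x,t)=u_T(x,\kappa^{-\alpha}t)$. \qed

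\subsection{A three-term lower bound for the heat trace}

The next lemma combines an inequality of Matheron~\cite{Mat78} with the relative Bonnesen inequality~\cite{Fla68}.

\begin{lemma}\label{lem:bonnesen}
For all $M,L\in\K^2$,
\[
|M\ominus L|+|L\ominus M|\ge|M|-2V(M,L)+|L|.
\]
\end{lemma}

\begin{proof}
Let $q(s)=|M|-2sV(M,L)+s^2|L|$ and $M_s=M\ominus sL$. Let $s_1$ be the largest $s$ with $M_s\ne\emptyset$. For $s<s_1$ we have $\frac{d}{ds}|M_s|=-2V(M_s,L)$; see~\cite[Sect.~7.5]{Sch14}. Moreover $V(M_s,L)\le V(M,L)-s|L|$, because $M_s+sL\subset M$. Hence $|M_s|\ge q(s)$ on $[0,s_1]$, and in particular $q(s_1)\le0$.

Define $s_2$ in the same way, with $M$ and $L$ exchanged. Then $q(1/s_2)\le0$. If $s_1\ge1$ or $s_2\ge1$, the claim is proved. Otherwise $s_1<1<1/s_2$, and $q(1)\le0$ by convexity.
\end{proof}

Let $\Gamma$ be the convex hull of a Brownian loop of duration $1$ based at the origin, for the generator $\Delta$. Integrating the heat kernel on the diagonal gives Kac's formula
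\begin{equation}\label{eq:kac}
Z_M(t)=\frac1{4\pi t}\,\E\,|M\ominus\sqrt t\,\Gamma|,\qquad M\in\K^2;
\end{equation}
see~\cite{Kac66}, and~\cite{Gol96} for the role of the convex hull. In particular, $4\pi tZ_M(t)$ is nonincreasing in $t$ and at most $|M|$. For a convex polygon $M$ with interior angles $\gamma_i$, set
\[
Y_M(t)=\frac{|M|}{4\pi t}-\frac{P(M)}{8\sqrt{\pi t}}+\sum_i\frac{\pi^2-\gamma_i^2}{24\pi\gamma_i}.
\]
By~\cite{vdBS88}, $Z_M(t)-Y_M(t)\to0$ as $t\to0$. Finally, let
\[
\phi_t(s)=s^2\big(Y_T(s^2t)-Z_T(s^2t)\big),\qquad s>0.
\]

\begin{proposition}\label{prop:three}
The function $\phi_t$ is nonnegative, nondecreasing and convex, and
\begin{equation}\label{eq:phi}
\phi_t(s)\le s\sqrt{\frac3{4\pi t}}\,\sum_{n\ge1}\exp\Big(-\frac{3n^2}{4s^2t}\Big).
\end{equation}
Let $M$ be a convex polygon, and let $S\supset M$ be a triangle obtained by extending three sides of $M$. If $sS$ contains a congruent copy of $T$, then
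\begin{equation}\label{eq:three}
Z_M(t)\ge Y_M(t)-\frac{|S|}{|T|}\,\phi_t(s)\qquad\text{for all }t>0.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Gamma_M$ be the intersection of the supporting half-planes of $\Gamma$ whose outer normals are those of $M$. Then $M\ominus\sqrt t\,\Gamma=M\ominus\sqrt t\,\Gamma_M$. Set
\[
q_t=|M|-2\sqrt t\,V(M,\Gamma_M)+t|\Gamma_M|.
\]
If each side of $\sqrt t\,\Gamma_M$ is shorter than the corresponding side of $M$, then $\sqrt t\,\Gamma_M$ is a Minkowski summand of $M$. In that case $|M\ominus\sqrt t\,\Gamma_M|=q_t$. Since the diameter of $\Gamma$ has Gaussian tails, \eqref{eq:kac} gives $Z_M(t)-\E q_t/(4\pi t)\to0$ as $t\to0$. Both $\E q_t/(4\pi t)$ and $Y_M(t)$ are polynomials in $t^{-1/2}$, so they coincide. Lemma~\ref{lem:bonnesen} now gives, for all $t>0$,
\begin{equation}\label{eq:error}
Y_M(t)-Z_M(t)\le\frac1{4\pi t}\,\E\,|\sqrt t\,\Gamma_M\ominus M|.
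\end{equation}

The triangle $\Gamma_S$ is a translate of $\varrho_SS$, for a random number $\varrho_S>0$. The sets $M$ and $S$ have the same support function at the three normals of $S$. Therefore
\[
|\sqrt t\,\Gamma_M\ominus M|\le|\sqrt t\,\Gamma_S\ominus M|=|\sqrt t\,\Gamma_S\ominus S|=|S|(\sqrt t\,\varrho_S-1)_+^2 .
\]
For $M=T$ we have $|T\ominus\sqrt t\,\Gamma|=|T|(1-\sqrt t\,\varrho_T)_+^2$ and $q_t=|T|(1-\sqrt t\,\varrho_T)^2$. Consequently,
\[
\phi_t(s)=\frac{|T|}{4\pi t}\,\E(s\sqrt t\,\varrho_T-1)_+^2 .
\]
This gives the sign, the monotonicity and the convexity of $\phi_t$. The law of $\Gamma$ is rotation invariant, so we may assume that a translate of $T$ lies in $sS$. Then $\varrho_S\le s\varrho_T$, and~\eqref{eq:three} follows from~\eqref{eq:error}.

The eigenvalues of $T$ are $\frac{4\pi^2}3(m^2+mn+n^2)$ with $m,n\ge1$; see~\cite{McC03}. With $y=4\pi^2t/3$, this yields
\[
Z_T(t)=\frac16\sum_{m,n\in\mathbb Z}e^{-y(m^2+mn+n^2)}-\frac12\sum_{n\in\mathbb Z}e^{-yn^2}+\frac13 .
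\]
By Poisson summation, the first sum is at least $2\pi/(\sqrt3\,y)$, and the second equals $\sqrt{\pi/y}\,\sum_{n\in\mathbb Z}e^{-\pi^2n^2/y}$. This proves~\eqref{eq:phi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trace}}

If $r=\frac13$, then $K=T$. If $r>0.43$, let $\kappa=1+\eps/60$. Luttinger's inequality, \eqref{eq:fat} and~\eqref{eq:kac} give
\[
Z_K(t)\ge Z_{rB_1}(t)\ge Z_{\kappa T}(t)=Z_T(t/\kappa^2)\ge\kappa^2Z_T(t),
\]
which is enough. From now on $\frac13<r\le0.43$, so that $\eps<0.0967$ and $0.7<\beta<\pi/3$.

\smallskip
\noindent\emph{Step 1: a triangle around $C$.}
Let $S\supset C$ be bounded by the tangents to $rB_1$ at the angles $a$, $2a+c$, $-b$, which are the midpoints of the gaps of $\Theta$. The angles of $S$ are $a,b,c$. Since $\tan^2(\beta/2)=1-2r$,
\begin{equation}\label{eq:areaS}
\frac{|S|}{|T|}\le3\sqrt3\,r^2\cot\frac\beta2=\frac{(1+3\eps)^2}{\sqrt{1-6\eps}}\le1+17\eps .
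\end{equation}
The last inequality follows by convexity, since the quotient is less than $2.57$ at $r=0.43$.

Each of $a,b,c$ differs from $\pi/3$ by at most $2(\pi/3-\beta)$. We can thus rotate $T$ so that each normal of $S$ is within $\pi/3-\beta$ of a normal of $T$. In such a direction, the support function of $T$ is at most $\frac23\cos\beta$. Hence
\begin{equation}\label{eq:TinS}
T\subset s_rS,\qquad s_r=\frac{2}{3(1-r)}=1+\frac{\eps}{1-r}<1.17 .
\end{equation}

\smallskip
\noindent\emph{Step 2: times $t\le3/40$.}
Approximate $C$ by polygons circumscribed about $rB_1$, whose normals become dense in the three arcs of $\{d\ge\beta\}$ and include their endpoints and midpoints. Inequality~\eqref{eq:three} applies to each of them, with the same $S$ and $s=s_r$. In the limit,
\begin{equation}\label{eq:ZC}
Z_K(t)\ge Z_C(t)\ge\frac{|C|}{4\pi t}-\frac{P(C)}{8\sqrt{\pi t}}+\chi-\frac{|S|}{|T|}\phi_t(s_r),
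\end{equation}
where
\[
|C|=(\pi-3\beta)r^2+3r\sqrt{1-2r},\qquad P(C)=\frac{2|C|}r,\qquad\chi=\frac16+\frac{\beta^2}{2\pi(\pi-2\beta)}.
\]
These three quantities depend only on $r$, and at $r=\frac13$ they are the coefficients of $Y_T$. We estimate their increments, using
\[
-\frac{d\beta}{dr}=\frac1{(1-r)\sqrt{1-2r}}=\frac{(1+\cos\beta)^2}{\sin\beta}\ge\frac{3\sqrt3}2 .
\]
For the area,
\[
\frac{d|C|}{dr}=(2\pi-6\beta)r+\frac{3(1-2r)^{3/2}}{1-r}\ge3\sqrt3\,\eps+\frac{\sqrt3}2(1-9\eps)=\frac{\sqrt3}2(1-3\eps),
\]
so $|C|-|T|\ge0.74\,\eps$. The perimeter is convex in $r$, as its derivative is $2\pi-6\beta-6\sin\beta$. At $r=0.43$ it is less than $3.0995$, so $P(T)-P(C)\ge3.77\,\eps$. Finally,
\[
-\frac{d\chi}{dr}=\frac{\beta(\pi-\beta)(1+\cos\beta)^2}{\pi(\pi-2\beta)^2\sin\beta}.
\]
On $[0.7,\pi/3]$, the logarithmic derivative of this expression in $\beta$ is
\[
\Big(\frac1\beta-\cot\beta\Big)-\frac1{\pi-\beta}+\frac4{\pi-2\beta}-2\tan\frac\beta2\ge0-0.48+2.29-1.16>0 .
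\]
So the expression is at most its value $3\sqrt3/\pi$ at $\beta=\pi/3$, and $\chi\ge\frac13-1.66\,\eps$.

For $t\le3/40$, the right-hand side of~\eqref{eq:phi} with $s=1.17$ increases with $t$. Evaluating it at $t=3/40$ gives $\phi_t(1.17)<0.0015$. By~\eqref{eq:areaS}, \eqref{eq:TinS} and the properties of $\phi_t$,
\[
\frac{|S|}{|T|}\phi_t(s_r)-\phi_t(1)\le\Big(17\eps+\frac{s_r-1}{0.17}\Big)\phi_t(1.17)\le28\,\eps\,\phi_t(1.17)\le0.05\,\eps .
\]
We subtract $Z_T(t)=Y_T(t)-\phi_t(1)$ from~\eqref{eq:ZC}. Since $3.77/(8\sqrt{\pi t})\ge0.97$ and $4\pi t<0.943$,
\[
Z_K(t)-Z_T(t)\ge\eps\Big(\frac{0.74}{4\pi t}+0.97-1.66-0.05\Big)\ge\frac{0.04\,\eps}{4\pi t}\ge\frac{\eps}{30}Z_T(t).
\]

\smallskip
\noindent\emph{Step 3: times $t\ge3/40$.}
Let $y=4\pi^2t/3\ge\pi^2/10$, and write $\lambda_k(T)=\frac{4\pi^2}3n_k$. The integers $n_k$ begin with $3,7,7,12,13,13$. The others are at least $19$, and a value $n$ occurs at most $n$ times. It follows that
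\begin{equation}\label{eq:tails}
\sum_{k\ge2}e^{-(n_k-3)y}\le0.04,\qquad\sum_{k\ge2}n_ke^{-(n_k-3)y}\le0.28 .
\end{equation}
Comparing the decay rates of the heat contents in~\eqref{eq:chain}, we obtain
\[
\lambda_1(K)\le(1-\mu)\lambda_1(T),\qquad\mu=1-\kappa_r^{-2}.
\]
The function $\kappa_r$ is concave in $r$, and so is $\mu$. As $\mu>0.0162$ both at $\eps=0.012$ and at $r=0.43$, we have $\mu\ge1.35\min\{\eps,0.012\}$.

If $\eps\ge0.012$, we keep only the first eigenvalue of $K$ and get
\[
e^{3y}\big(Z_K(t)-Z_T(t)\big)\ge3y\mu-0.04\ge0.007\ge0.07\,\eps .
\]

If $\eps<0.012$, we use the other eigenvalues too. The three tips of $C$ span a triangle with angles $a,b,c$ and circumradius $1-r$. Since the cosine is concave on $[\beta,\pi-2\beta]\subset[0,\pi/2]$, its inradius is
\[
(1-r)(\cos a+\cos b+\cos c-1)\ge(1-r)(2\cos\beta-\cos2\beta-1)=2r(1-\cos\beta).
\]
This triangle is similar to $S$, whose inradius is $r$. By~\eqref{eq:TinS}, it contains an equilateral triangle of height $2(1-\cos\beta)/s_r=1-6\eps$. Hence, for all $k$,
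\[
\lambda_k(K)\le(1-6\eps)^{-2}\lambda_k(T)\le(1+13.5\,\eps)\lambda_k(T).
\]
Using $e^x\ge1+x$ in each term, and then~\eqref{eq:tails}, we find
\[
e^{3y}\big(Z_K(t)-Z_T(t)\big)\ge y\,(3\mu-0.28\cdot13.5\,\eps)\ge0.27\,y\,\eps\ge0.07\,\eps .
\]

In both cases the theorem follows, because $e^{3y}Z_T(t)\le1.04$ by~\eqref{eq:tails}. \qed

\end{document}
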